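# Optimal Error Bounds for Learning the Covariance of Nonsmooth Stochastic Approximation from Its Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald confidence regions for projected, proximal and subgradient stochastic methods require the limiting covariance of the averaged iterate. With step sizes proportional to $k^{-\alpha}$, the best known estimator for nonsmooth problems has error $n^{-(1-\alpha)/4}$ after $n$ steps, which is never better than $n^{-1/8}$. We determine the optimal rate. An online estimator that sees only the iterates attains error of order $\sqrt r\,n^{-(1-\alpha)/2}$ for $1/2<\alpha<1$, where $r$ is the dimension of the unknown active manifold. A lower bound matches this in both $n$ and $r$. At $\alpha=1/2$ the error is $O(n^{-1/4})$, and no method that observes one noisy gradient per sample can do better under the same smoothness.

## 1 Introduction

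Stochastic approximation solves a learning problem in one pass over the data. For smooth problems, the average of its iterates is asymptotically normal [8]. Duchi and Ruan [4] identified the optimal limiting covariance under constraints. Davis, Drusvyatskiy and Jiang [3] proved that averaging attains it for a broad class of nonsmooth problems, whose solutions lie on an *active manifold* such as a face of the feasible set.

The obstacle to using these theorems is that the covariance is unknown. It depends on second derivatives of the objective and on the tangent space and curvature of the manifold. One would like to estimate it from the iterates that the solver has already produced.

For smooth problems, batch means give error $n^{-(1-\alpha)/4}$ [2, 12]. Wei, Zhu, Lyu and Wu [11] improved this to $n^{-(1-\alpha)/2}\sqrt{\log n}$. Ni and Huo [7] obtained $n^{-(1-\alpha)/2}$ by regressing increments on iterates, and proved a matching two-point lower bound; see also [1]. For nonsmooth problems, Jiang et al. [6] proved the rate $n^{-(1-\alpha)/4}$ for batch means, which gives $O(\sqrt d\,n^{-1/8+\varepsilon})$ in dimension $d$. To our knowledge this is the best bound in that setting, and the optimal rate has remained open.

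Two features separate the nonsmooth problem from the smooth one. The normalized Gram matrix of the iterates becomes singular. In addition, the increments are no longer noisy gradients: they contain a normal correction of order one, and on a curved manifold this correction leaks into the tangent directions at the same order as the signal.

We establish three results. First, we show that the iterates fluctuate on two scales, so their principal components reveal the tangent space. Second, we show that the leakage cancels along the trajectory, which gives regression on these components an error of order $\sqrt r\,n^{-(1-\alpha)/2}$. Third, we prove that the factor $\sqrt r$ is necessary and that $n^{-1/4}$ is the limit for all first-order methods.

Section 2 gives the setting and the estimator, and Section 3 analyzes the iterates. Section 4 proves the error bound, which Section 5 applies to two examples. Section 6 discusses optimality, and Section 7 concludes.

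## 2 Problem Setup and Background

### 2.1 Nonsmooth Stochastic Approximation

We study iterations in $\mathbb R^d$ of the form
$$x_{k+1}=x_k-\eta_kg_k,\qquad \eta_k=\eta_1k^{-\alpha},\qquad \tfrac12\le\alpha<1. \tag{1}$$
The direction $g_k$ is computed from $x_k$ and a noise vector $\nu_k$, and it includes any projection or proximal step. We write $\mathbb E_k$ for expectation given the history up to $x_k$, and set $b_k=1+\|\nu_k\|$. Norms are Euclidean or operator norms, and $\dagger$ denotes the pseudoinverse.

Let $x^*$ be the solution, and let $\mathcal M$ be an $r$-dimensional $C^2$ manifold through it. Let $P_y$ be the orthogonal projector onto the tangent space at $y\in\mathcal M$. Put $\Pi=P_{x^*}$ and $\mathcal T=\operatorname{range}\Pi$. On a small closed ball $U$ of radius $\delta$ about $x^*$, the nearest-point map $\pi$ onto $\mathcal M$ is 2-Lipschitz. Moreover, for some $L\ge1$ and all $y,y'\in\pi(U)$,
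$$\|P_y-P_{y'}\|\le L\|y-y'\|,\qquad \|(I-P_y)(y'-y)\|\le L\|y-y'\|^2. \tag{2}$$

Whenever $x_k\in U$, put $y_k=\pi(x_k)$ and $D_k=\|x_k-y_k\|$, and assume the following.

- **(A1) Step length.** $\|g_k\|\le Lb_k$.
- **(A2) Tangent comparison.** For a vector field $F$ on $\mathcal M$,
$$\|P_{y_k}(g_k-\nu_k)-F(y_k)\|\le Lb_k^2(D_k+\eta_k).$$
- **(A3) Aiming.** For some $\mu>0$ and a nondecreasing $\omega\ge0$ with $\omega(0+)=0$,
$$\langle g_k-\nu_k,x_k-y_k\rangle\ge\mu D_k-b_k^2\big(\omega(D_k)D_k+L\eta_k\big).$$
- **(A4) Regularity.** $\|F(y)-H(y-x^*)\|\le L\|y-x^*\|^2$ on $\pi(U)$. Here $H=\Pi H\Pi$, and $\langle Ha,a\rangle\ge\gamma\|a\|^2$ on $\mathcal T$ for some $\gamma>0$.
- **(A5) Noise.** $\mathbb E_k\nu_k=0$ and $\mathbb E_kb_k^8\le L$. For some $S=\Pi S\Pi\succeq0$,
$$\|\Pi\,\mathbb E_k[\nu_k\nu_k^\top]\Pi-S\|\le L\|x_k-x^*\|.$$

Conditions (A1)–(A4) restate along the trajectory the framework of [3], which is also that of [6]. Those papers verify it for subgradient, projected gradient and proximal gradient methods under active-manifold hypotheses. Section 5 checks it directly for our examples. The matrix $H$ need not be symmetric, and $S$ may be singular on $\mathcal T$.

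Shrinking $U$ preserves the assumptions, so we take
$$\delta\le\min\{1/(5L^2),\ \gamma/(16L)\},\qquad L\,\omega(\delta)\le\mu/2. \tag{3}$$

### 2.2 Covariance Estimation Framework

Let $\bar x_n=n^{-1}\sum_{k\le n}x_k$. The target is
$$\Sigma=H^\dagger S(H^\dagger)^\top.$$
It is the limiting covariance of $\sqrt n(\bar x_n-x^*)$ when $\alpha>1/2$ and $x_k\to x^*$ [3]. An estimator sees $x_1,\dots,x_{n+1}$ and the step sizes, and hence also $g_1,\dots,g_n$. It knows neither $\mathcal M$ nor $r$.

With $\Gamma_n=\sum_{k\le n}\eta_k\asymp n^{1-\alpha}$, define
$$A_n=\frac1{\Gamma_n}\sum_{k=1}^n(x_k-\bar x_n)(x_k-\bar x_n)^\top,\quad B_n=\frac1{\Gamma_n}\sum_{k=1}^ng_k(x_k-\bar x_n)^\top,\quad Q_n=\frac1n\sum_{k=1}^ng_kg_k^\top.$$
Let $\widehat\Pi$ project onto the eigenvectors of $A_n$ with eigenvalue at least $1/\log n$. Put $\widehat A=\widehat\Pi A_n\widehat\Pi$, and define $\widehat B$ and $\widehat Q$ in the same way. Our estimator is
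$$\widehat\Sigma_n=\widehat A\,\widehat B^\dagger\,\widehat Q\,(\widehat B^\dagger)^\top\widehat A, \tag{4}$$
replaced by zero if its norm exceeds $\log n$.

The estimator applies the regression idea of [7] to the principal components of the trajectory. Running sums require $O(d^2)$ memory and time per step, and each evaluation of (4) costs $O(d^3)$.

The analysis uses
$$V=\int_0^\infty e^{-sH}Se^{-sH^\top}ds,\qquad \lambda_n=\frac1{\Gamma_n}\Big(\log n+\sum_{k\le n}\eta_k^{3/2}\Big).$$
The matrix $V$ solves $HV+VH^\top=S$. Let $\beta$ be its smallest positive eigenvalue, or $1$ if $V=0$. We have $\sqrt{\eta_n}\le\lambda_n=O(\Gamma_n^{-1/2})$. If $\alpha>1/2$, then $\lambda_n\log^2n=o(\Gamma_n^{-1/2})$.

Constants denoted by $K$ depend only on lower bounds for $\gamma,\beta$ and upper bounds for $\|H\|,\|S\|$. Constants $C,c$ may also depend on $d,L,\mu,\delta,\alpha,\eta_1$ and the index $m$ below. None depends on $k$ or $n$.

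## 3 Analysis of the Iterates

We translate so that $x^*=0$. Because the assumptions are local, we follow [3, 6] in stopping the process when it leaves $U$ and in tracking its projection onto $\mathcal M$.

**Definition 1 (Localization and coordinates).** Fix $m\ge3$. For $k\ge m$, let $\chi_k$ be the indicator that $x_m,\dots,x_k\in U$. For $n\ge m$, let
$$\mathcal E_{m,n}=\{\chi_{n+1}=1\}\cap\{\|x_k\|\le m\text{ for all }k<m\}.$$
When $x_k\in U$, set
$$t_k=\Pi y_k,\qquad e_k=x_k-t_k,\qquad \xi_k=\Pi P_{y_k}\nu_k.$$
Also set $v_k=(t_k-t_{k+1})/\eta_k$ if $x_{k+1}\in U$, and $v_k=\Pi P_{y_k}g_k$ otherwise. When $x_k\notin U$, these quantities and $D_k$ are set to zero.

The second case for $v_k$ lets us take conditional expectations without conditioning on the next iterate.

**Lemma 1 (Tangent recursion).** If $x_k\in U$, then $\|v_k\|\le2\|g_k\|$ and
$$v_k=Ht_k+\xi_k+R_k,\qquad \|R_k\|\le Cb_k^2(D_k+\eta_k)+4L\|t_k\|^2, \tag{5}$$
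$$\|e_k\|\le D_k+4L\|t_k\|^2,\qquad \|\Pi e_k\|\le2L\|t_k\|D_k. \tag{6}$$
Moreover, $\mathbb E_k\xi_k=0$ and $\|\mathbb E_k\xi_k\xi_k^\top-S\|\le5L^2\|x_k\|\le1$.

*Proof.* We have $\|y_k\|\le2\|x_k\|$, and (2) gives $\|y_k-t_k\|\le L\|y_k\|^2$. Thus $\|y_k\|\le2\|t_k\|$ by (3), and the first bound in (6) follows. Since $x_k-y_k$ is normal at $y_k$, we have $\Pi e_k=(\Pi-P_{y_k})(x_k-y_k)$, which gives the second.

If $x_{k+1}\in U$, then $\|y_{k+1}-y_k\|\le2\eta_k\|g_k\|$ and
$$y_{k+1}-y_k+\eta_kP_{y_k}g_k=(I-P_{y_k})(y_{k+1}-y_k)-(P_{y_k}-P_{y_{k+1}})(x_{k+1}-y_{k+1}).$$
Using (2) and $D_{k+1}\le D_k+\eta_k\|g_k\|$, we obtain
$$\|v_k\|\le2\|g_k\|,\qquad\|v_k-\Pi P_{y_k}g_k\|\le C\|g_k\|(D_k+\eta_k\|g_k\|).$$
Both bounds are immediate if $x_{k+1}\notin U$. Now (A1), (A2) and (A4) give (5). The claims about $\xi_k$ follow from (A5) and $\|P_{y_k}-\Pi\|\le2L\|x_k\|$. ∎

We next show that the iterates have size $\sqrt{\eta_k}$ along the manifold and, on average over time, size $\eta_k$ across it. Define
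$$w_k=\chi_kb_k^2\Big(1+\frac{\|t_k\|^2+D_k}{\eta_k}\Big).$$

**Theorem 1 (Two scales).** For $k,n\ge m$ and $0\le p\le2$,
$$\mathbb E\,\chi_k\|x_k\|^8\le C\eta_k^4,\qquad \sum_{k=m}^n\eta_k^p\,\mathbb Ew_k^4\le C\sum_{k=1}^n\eta_k^p. \tag{7}$$

*Proof.* We use two elementary facts. If $a$ is known at time $k$ and $\mathbb E_k\|v\|^8\le\sigma^8$, then Taylor's theorem gives
$$\mathbb E_k\|a-\eta v\|^8\le\|a\|^8-8\eta\|a\|^6\langle a,\mathbb E_kv\rangle+C(\eta^2\sigma^2\|a\|^6+\eta^8\sigma^8). \tag{8}$$
Also, for a nonnegative sequence $u_k$ and any $q>0$,
$$u_{k+1}\le(1-c\eta_k+C\eta_k^2)u_k+C\eta_k^{q+1}\quad\Longrightarrow\quad u_k=O(\eta_k^q). \tag{9}$$
This follows by induction because $\eta_k/\eta_{k+1}=1+o(\eta_k)$.

*Normal direction.* Suppose $\chi_k=1$. Then $D_{k+1}\le\|x_k-y_k-\eta_kg_k\|$. Conditions (A3), (A5) and (3) give
$$\langle\mathbb E_kg_k,x_k-y_k\rangle\ge\mu D_k/2-C\eta_k.$$
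By (8) and Young's inequality,
$$\mathbb E_kD_{k+1}^8\le D_k^8-4\mu\eta_kD_k^7+C\eta_k^2D_k^6+C\eta_k^8\le D_k^8-2\mu\eta_kD_k^7+C\eta_k^8.$$
Since $\chi_{k+1}\le\chi_k$, the sequence $u_k=\mathbb E\chi_kD_k^8$ satisfies
$$2\mu\eta_k\,\mathbb E\chi_kD_k^7\le u_k-u_{k+1}+C\eta_k^8. \tag{10}$$
As $D_k\le1$, (9) yields $u_k\le C\eta_k^7$.

Multiply (10) by $\eta_k^{p-8}$ and sum by parts. The change of weights contributes
$$(\eta_k^{p-8}-\eta_{k-1}^{p-8})u_k\le C\eta_k^p/(k\eta_k)\le C\eta_k^p$$
at index $k$. Hence
$$\sum_{k=m}^n\eta_k^p\,\mathbb E\chi_k(D_k/\eta_k)^7\le C\sum_{k=1}^n\eta_k^p. \tag{11}$$

*Tangent direction.* On $\{\chi_k=1\}$, (5) and (3) give
$$\langle t_k,\mathbb E_kv_k\rangle\ge\gamma\|t_k\|^2/2-C\|t_k\|(D_k+\eta_k).$$
By (8) and Young's inequality,
$$\mathbb E_k\|t_k-\eta_kv_k\|^8\le(1-\gamma\eta_k)\|t_k\|^8+C\eta_kD_k^8+C\eta_k^5.$$
We also have $\chi_{k+1}\|t_{k+1}\|\le\chi_k\|t_k-\eta_kv_k\|$. Therefore (9) yields $\mathbb E\chi_k\|t_k\|^8\le C\eta_k^4$.

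The first claim follows from $\|x_k\|\le2\|t_k\|+D_k$ on $U$. For the second, condition on the past to remove $b_k^8$. This gives $\mathbb Ew_k^4\le C(1+\mathbb E\chi_k(D_k/\eta_k)^7)$, and (11) applies. ∎

## 4 Error Bounds Based on Principal Component Regression

Batch means [6, 12] trade the bias of short batches against the variance of long ones. Regression avoids this trade-off, but it needs an accurate linear relation between increments and iterates. In our setting that relation can fail at individual steps. We show that it holds after summation.

We use three standard results.

- **Davis–Kahan** [9]. Suppose symmetric matrices $X,Y$ each have $q$ eigenvalues at least $3\beta/4$ and all others at most $\beta/4$. Their top-$q$ spectral projectors differ by at most $2\|X-Y\|/\beta$.
- **Wedin** [9]. If $X,Y$ have equal rank, then $\|X^\dagger-Y^\dagger\|\le2\|X^\dagger\|\|Y^\dagger\|\|X-Y\|$.
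- **Freedman** [5]. A real martingale $Z_n$ started at zero, with increments bounded by 2 and predictable variation $W_n$, satisfies
$$\mathbb P(|Z_n|\ge s,\ W_n\le\sigma^2)\le2e^{-s^2/(2\sigma^2+4s)}.$$

Write $X=O_j(a_n)$ if the $L^j$ norm of $\mathbf 1_{\mathcal E_{m,n}}\|X\|$ is at most $Ca_n$. Unmarked sums run from $m$ to $n$. Define
$$V_n=\frac1{\Gamma_n}\sum\chi_kt_kt_k^\top,\qquad M_n=\sum\chi_k\xi_kt_k^\top.$$

**Proposition 1 (Expansion of the statistics).** We have $B_n,Q_n=O_2(1)$ and
$$A_n=V_n+O_2(\lambda_n),\qquad \Pi B_n\Pi=HV_n+\frac{M_n}{\Gamma_n}+O_2(\lambda_n),$$
$$\Pi Q_n\Pi=S+O_2(\lambda_n),\qquad \|V_n-V\|\le\frac{\|M_n\|}{\gamma\Gamma_n}+O_2(\lambda_n).$$

*Proof.* We work on $\mathcal E_{m,n}$. There the indices $k<m$ contribute at most $C$ to each uncentered sum, and factors $\chi_k$ may be inserted into martingale sums. For $m\le k\le n+1$ we have $w_k\ge1$, and Lemma 1 gives
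$$\begin{aligned}\|g_k\|+\|v_k\|+\|\xi_k\|&\le Cw_k^{1/2},&\|x_k\|+\|t_k\|&\le C(\eta_kw_k)^{1/2},\\ \|e_k\|+\|R_k\|&\le C\eta_kw_k,&\|\Pi e_k\|&\le C(\eta_kw_k)^{3/2}.\end{aligned} \tag{12}$$
By (7) and Minkowski's inequality, for $0\le p\le2$,
$$\sum\eta_k^pw_k=O_4\Big(\sum\eta_k^p\Big),\qquad \sum\eta_k^p(w_k^2+w_{k+1}^2)=O_2\Big(\sum\eta_k^p\Big). \tag{13}$$

For any sequence $Z_k$, summation by parts gives
$$\Big\|\sum\frac{Z_k-Z_{k+1}}{\eta_k}\Big\|\le\frac{\|Z_m\|}{\eta_m}+\frac{\|Z_{n+1}\|}{\eta_n}+\sum\frac{\|Z_k\|}{k\eta_k}. \tag{14}$$
By (7), the right side is $O_4(\eta_n^{-1/2})$ if $\|Z_k\|\le C\|x_k\|$. It is $O_2(\log n)$ if $\|Z_k\|\le C\|x_k\|^2$.

*Step 1: centering.* By (14), both $\sum g_k$ and $\sum v_k$ are $O_4(\eta_n^{-1/2})$. Summing (5) and using (12) and (13), we get
$$n\bar x_n=-H^\dagger\sum\xi_k+O_4(\eta_n^{-1/2}+\Gamma_n). \tag{15}$$
Burkholder's inequality and $\alpha\ge1/2$ now give $\bar x_n=O_4(n^{-1/2})$. The centering terms $n\bar x_n\bar x_n^\top$ and $(\sum g_k)\bar x_n^\top$ are therefore $O_2(1)$. Since $\|x_kx_k^\top-t_kt_k^\top\|\le C(\eta_kw_k)^{3/2}$, the claim for $A_n$ follows from (13).

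*Step 2: cancellation of the nonsmooth correction.* We have $g_k=v_k+(e_k-e_{k+1})/\eta_k$. Together with (1), this gives the identity
$$g_kx_k^\top=v_kt_k^\top+v_ke_k^\top-e_{k+1}g_k^\top+\frac{e_kx_k^\top-e_{k+1}x_{k+1}^\top}{\eta_k}.$$
The last term sums to $O_2(\log n)$ by (14), because $\|e_k\|\le3\|x_k\|$. The two middle terms sum to $O_2(\Gamma_n)$ by (12) and (13). Their tangent blocks are smaller:
$$\|\Pi v_ke_k^\top\Pi\|+\|\Pi e_{k+1}g_k^\top\Pi\|\le C\eta_k^{3/2}(w_k^2+w_{k+1}^2).$$
These blocks thus sum to $O_2(\Gamma_n\lambda_n)$. For the first term, (5) gives
$$\sum v_kt_k^\top=\Gamma_nHV_n+M_n+O_2(\Gamma_n\lambda_n). \tag{16}$$
By (13), $V_n=O_2(1)$. Orthogonality of martingale increments in the Frobenius norm gives $\mathbb E\|M_n\|^2\le C\Gamma_n$. Both claims for $B_n$ follow.

*Step 3: noise covariance.* Write
$$\Pi g_k-\xi_k=\Pi P_{y_k}(g_k-\nu_k)+\Pi(\Pi-P_{y_k})g_k.$$
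By (A2), (A4), (2) and (5),
$$\|\Pi g_k-\xi_k\|+\|v_k-\xi_k\|\le C\eta_k^{1/2}w_k.$$
For $p\in\{0,1\}$, the martingale $\sum\chi_k\eta_k^p(\xi_k\xi_k^\top-\mathbb E_k\xi_k\xi_k^\top)$ has second moment at most $C\sum\eta_k^{2p}$. Lemma 1 and (13) therefore yield
$$\Pi Q_n\Pi=S+O_2(\eta_n^{1/2}),\qquad \sum\eta_kv_kv_k^\top=\Gamma_nS+O_2(\Gamma_n\lambda_n). \tag{17}$$
Also, $Q_n=O_2(1)$ by (12) and (13).

*Step 4: the Lyapunov equation.* Sum the identity
$$\frac{t_kt_k^\top-t_{k+1}t_{k+1}^\top}{\eta_k}=v_kt_k^\top+t_kv_k^\top-\eta_kv_kv_k^\top.$$
By (14), (16) and (17), the matrix $X=V_n-V$ satisfies
$$HX+XH^\top=-(M_n+M_n^\top)/\Gamma_n+O_2(\lambda_n).$$
Since $X=\Pi X\Pi$, it equals $\int_0^\infty e^{-sH}(HX+XH^\top)e^{-sH^\top}ds$. Hence $\|X\|\le\|HX+XH^\top\|/(2\gamma)$. ∎

**Theorem 2 (Covariance error bound).** Under (A1)–(A5), for all $n\ge m$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_{m,n}}\|\widehat\Sigma_n-\Sigma\|\big]\le K\sqrt{\frac r{\Gamma_n}}+C\lambda_n\log^2n, \tag{18}$$
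$$\mathbb E\big[\mathbf 1_{\mathcal E_{m,n}}\min\{1,\|\widehat\Sigma_n-\Sigma\|\}\big]\le Cn^{-(1-\alpha)/2}. \tag{19}$$

*Proof.* The estimator has norm at most $\log n$, so by enlarging $C$ we may assume that $n$ is large.

*Step 1: the population formula.* The integral defining $V$ shows that $\ker V$ is contained in $\ker S$ and is invariant under $H^\top$. Thus $\operatorname{range}V$ contains $\operatorname{range}S$ and is invariant under $H$. Let $\Pi_0$ be the projector onto $\operatorname{range}V$, and let $q$ be its rank. Then $V(HV)^\dagger=H^\dagger\Pi_0$, so
$$\Sigma=V(HV)^\dagger S\big((HV)^\dagger\big)^\top V. \tag{20}$$
The $q$ nonzero singular values of $HV$ are at least $\gamma\beta$.

*Step 2: a good event.* Put
$$J=1+\|B_n\|+\|Q_n\|,\qquad \Delta_1=\|A_n-V_n\|,$$
$$\Delta_2=\|V_n-V\|+\|\Pi B_n\Pi-HV\|+\|\Pi Q_n\Pi-S\|.$$
Proposition 1 gives $J=O_2(1)$, $\Delta_1=O_2(\lambda_n)$ and
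$$\Delta_2\le K\|M_n\|/\Gamma_n+O_2(\lambda_n)=O_2(\Gamma_n^{-1/2}). \tag{21}$$
Fix a small $\kappa\le\min\{1,\beta/4\}$ that depends on the same quantities as $K$, and take $n$ with $1/\log n\le\kappa$. Let
$$\mathcal G=\mathcal E_{m,n}\cap\{\Delta_1+\Delta_2<1/\log n,\ J\Delta_1\le\kappa\}.$$
The Markov and Cauchy–Schwarz inequalities give
$$\mathbb P(\mathcal E_{m,n}\setminus\mathcal G)\le C(\log^2n/\Gamma_n+\lambda_n). \tag{22}$$

On $\mathcal G$, Weyl's inequality shows that $\widehat\Pi$ has rank $q$. Let $\Pi'$ be the top-$q$ projector of $V_n$; its range lies in $\mathcal T$. By Davis–Kahan,
$$\|\widehat\Pi-\Pi'\|\le K\Delta_1,\qquad\|\Pi'-\Pi_0\|\le K\Delta_2.$$
Since $\Pi_0HV\Pi_0=HV$,
$$\|\widehat B-HV\|\le2\|\widehat\Pi-\Pi'\|\|B_n\|+\|\Pi B_n\Pi-HV\|+2\|\Pi'-\Pi_0\|\|HV\|\le K(J\Delta_1+\Delta_2).$$
The same final bound holds for $\|\widehat Q-S\|$ and $\|\widehat A-V\|$.

For small $\kappa$, the matrix $\widehat B$ therefore has rank exactly $q$, and $\|\widehat B^\dagger\|\le2/(\gamma\beta)$. Wedin's inequality and (20) give
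$$\|\widehat\Sigma_n-\Sigma\|\le K(J\Delta_1+\Delta_2)\quad\text{on }\mathcal G. \tag{23}$$
Here the cap at $\log n$ is inactive for large $n$, because the right side is at most $2K\kappa$.

*Step 3: the martingale.* If $r=0$ then $M_n=0$, so assume $r\ge1$. Let $\zeta_k=\chi_k\xi_kt_k^\top$ and $\zeta_k'=\zeta_k\mathbf 1\{\|\zeta_k\|\le1\}$, and put $M_n'=\sum(\zeta_k'-\mathbb E_k\zeta_k')$. Then
$$\mathbb E\|M_n-M_n'\|\le2\sum\mathbb E\|\zeta_k\|^4\le C\sum\eta_k^2\le C\log n.$$
For unit vectors $a,a'\in\mathcal T$, the martingale $a^\top M_n'a'$ has increments bounded by 2. By Lemma 1, its predictable variation on $\mathcal G$ is at most
$$\sum\chi_k\,\mathbb E_k(a^\top\xi_k)^2\,(t_k^\top a')^2\le(\|S\|+1)(\|V\|+1)\Gamma_n=:\sigma^2.$$
The unit sphere of $\mathcal T$ has a $1/4$-net of size at most $9^r$, and $\|M_n'\|$ is at most twice the maximum of $|a^\top M_n'a'|$ over this net. Freedman's inequality gives
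$$\mathbb P(\mathcal G\cap\{\|M_n'\|\ge2s\})\le2\cdot81^r\,e^{-s^2/(2\sigma^2+4s)}.$$
Integrating this tail, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}\|M_n\|]\le K\sqrt{r\Gamma_n}+C\log n.$$

By (21) and (23), the event $\mathcal G$ contributes at most $K\sqrt{r/\Gamma_n}+C\lambda_n$ to either risk. Off $\mathcal G$, the loss is at most $\log n+\|\Sigma\|$ in (18) and at most 1 in (19). Applying (22) finishes the proof. ∎

For $\alpha>1/2$, the second term in (18) is of lower order. The leading term depends on the dimension of the active manifold. The ambient dimension and the nonsmoothness constants $L,\mu$ enter only the remainder. The localization can be removed when the iterates converge.

**Corollary 1 (Inference).** Suppose that $\alpha>1/2$ and $x_k\to x^*$ almost surely. Then $\|\widehat\Sigma_n-\Sigma\|=O_{\mathbb P}(n^{-(1-\alpha)/2})$. If $S$ is positive definite on $\mathcal T$, then also
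$$\mathbb P(\operatorname{rank}\widehat\Pi=r)\to1,\qquad\|\widehat\Pi-\Pi\|=O_{\mathbb P}(\lambda_n),\qquad n(\bar x_n-x^*)^\top\widehat\Sigma_n^\dagger(\bar x_n-x^*)\Rightarrow\chi^2_r.$$

*Proof.* Convergence implies $\mathbb P(\bigcap_{n\ge m}\mathcal E_{m,n})\to1$ as $m\to\infty$, so the first claim follows from (19).

If $S$ is positive definite on $\mathcal T$, then $q=r$ and $\Pi'=\Pi$ on $\mathcal G$. This gives the claims about $\widehat\Pi$, and Wedin's inequality gives $\widehat\Sigma_n^\dagger\to\Sigma^\dagger$ in probability.

The $\xi_k$ are martingale differences with bounded conditional eighth moments, and $\mathbb E_k\xi_k\xi_k^\top\to S$ almost surely. The martingale central limit theorem and (15) recover the limit $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$ of [3]. Slutsky's lemma completes the proof. ∎

## 5 Examples of Projected Gradient Trajectories

We verify the assumptions for a flat and a curved constraint. In both cases $x_1$ is feasible, and $x_{k+1}$ is the projection of $x_k-\eta_kh_k$ onto the feasible set, where $h_k=\nabla f(x_k)+\nu_k$. The noise satisfies (A5) at every feasible point. On $U$, nonexpansiveness of the projection gives $\|g_k\|\le\|h_k\|\le Cb_k$, which is (A1). We drop the index $k$ where possible.

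**Upper bounds on coordinates.** Let $f$ be strongly convex with Lipschitz gradient and Hessian, and impose $x\le u$, where entries of $u$ may be infinite. Assume that $\partial_if(x^*)<0$ whenever $x_i^*=u_i$. Take $\mathcal M$ to be the affine space on which these active constraints hold with equality.

In each coordinate,
$$|g_i-h_i|\le|h_i|\,\mathbf 1\{u_i-x_i<\eta|h_i|\}.$$
For inactive $i$, the slack $u_i-x_i$ is bounded below on a small ball $U$, so $|g_i-h_i|\le C\eta h_i^2$. This gives (A2) and (A4) with $F=\Pi\nabla f$ and $H=\Pi\nabla^2f(x^*)\Pi$. For active $i$,
$$(g_i-\nu_i)(x_i-u_i)\ge\partial_if(x)(x_i-u_i)-\eta h_i^2\ge\mu|x_i-u_i|-\eta h_i^2.$$
Summing over the active coordinates gives (A3).

The solution is a fixed point of the noiseless step, so
$$\|x_{k+1}-x^*\|\le\|x_k-x^*-\eta_k(h_k-\nabla f(x^*))\|.$$
Apply (8) with $\sigma=C(1+\|x_k-x^*\|)$, followed by Young's inequality and (9). This yields $\mathbb E\|x_k-x^*\|^8\le C\eta_k^4\le Ck^{-2}$. Markov's inequality and a union bound then give
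$$\mathbb P(\mathcal E_{m,n})\ge1-C'/m, \tag{24}$$
with $C'$ independent of $m$ and $n$.

**The unit ball.** Let $f(x)=-\langle\ell,x\rangle$ with $\ell\ne0$, and let $\mathcal M$ be the unit sphere. Then $g-h=\theta x_{k+1}$ with $0\le\theta\le\|h\|$, and $\theta>0$ only if $D<\eta\|h\|$. Since $P_yx=0$,
$$\|P_y(g-h)\|\le\eta\|h\|^2,\qquad\langle g-\nu,x-y\rangle\ge\langle\ell,y\rangle D-\eta\|h\|^2.$$
Thus (A2)–(A4) hold near $x^*=\ell/\|\ell\|$, with $F(y)=-P_y\ell$ and $H=\|\ell\|\Pi$. The objective has zero Hessian, so $H$ comes entirely from the curvature of the constraint. The estimator accounts for this curvature without being given the feasible set.

## 6 Discussion on Optimality

The two-point bound of [7] shows that the exponent of $n$ cannot be improved for a given polynomial step-size schedule. We extend that comparison of quadratic objectives to obtain the dependence on $r$. We then allow arbitrary first-order methods, using a classical bump construction from nonparametric estimation [10].

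For $1\le r\le d$, write $x=(t,s)\in\mathbb R^r\times\mathbb R^{d-r}$. Let $\mathcal P_r$ be the class of problems
$$\min_{s\le0}\ \varphi(t)+\tfrac12\|s-\mathbf 1\|^2,$$
where $\nabla\varphi(0)=0$, $\frac12I\preceq\nabla^2\varphi\preceq\frac32I$, and $\nabla^2\varphi$ is 1-Lipschitz. The noise vectors are independent $N(0,I_d)$, and $x_1=0$. These are instances of the first example, and the only nonzero block of $\Sigma$ is $(\nabla^2\varphi(0))^{-2}$.

**Theorem 3 (Minimax rates).**

(a) Run projected stochastic gradient descent with the step sizes in (1), and suppose $\Gamma_n\ge r$. Every estimator has error at least $c\sqrt{r/\Gamma_n}$ with probability at least $2/5$ on some problem in $\mathcal P_r$. Here $c>0$ depends only on $\alpha$ and $\eta_1$.

(b) Let any method choose $n$ points adaptively and observe the gradient at each, with fresh noise. Its estimate of $\Sigma$ has error at least $c\,n^{-1/4}$ with probability at least $2/5$ on some problem in $\mathcal P_r$. Here $c>0$ is absolute.

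(c) For all large $n$, uniformly over $\mathcal P_r$, the following holds with probability at least $9/10$. The error of (4) is at most $K\sqrt{r/\Gamma_n}$ if $\alpha>1/2$, with $K$ absolute, and at most $Cn^{-1/4}$ if $\alpha=1/2$.

*Proof.* (a) By a volume argument, the operator-norm unit ball of symmetric $r\times r$ matrices contains a $1/16$-separated set $E_1,\dots,E_N$ with $N\ge16^{r(r+1)/2}$. Take
$$\varphi_i(t)=\tfrac12t^\top H_it,\qquad H_i=I+aE_i,\qquad a=c\sqrt{r/\Gamma_n}\le\tfrac12.$$

The difference $X=H_i-H_j$ solves $H_iX+XH_j=H_i^2-H_j^2$. Since $H_i,H_j\succeq I/2$, this implies $\|X\|\le\|H_i^2-H_j^2\|$. Also,
$$H_i^2-H_j^2=H_i^2(H_j^{-2}-H_i^{-2})H_j^2.$$
Hence $\|\Sigma_i-\Sigma_j\|\ge(2/3)^4a/16=a/81$ for $i\ne j$.

The $s$-coordinates are independent of the $t$-coordinates and have the same law under every hypothesis. Under hypothesis $i$,
$$\mathbb E\|t_{k+1}\|^2\le(1-\eta_k+\tfrac94\eta_k^2)\,\mathbb E\|t_k\|^2+r\eta_k^2.$$
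Thus $\mathbb E\|t_k\|^2\le C_0r\eta_k$ by (9), where $C_0$ depends only on $\alpha,\eta_1$. By the chain rule, the Kullback–Leibler divergence between trajectory laws $i$ and $j$ is
$$\tfrac12\sum_{k\le n}\mathbb E\|(H_i-H_j)t_k\|^2\le2C_0a^2r\Gamma_n=2C_0c^2r^2.$$
For small $c$ this is at most $\frac14\log N$. Since $N\ge16$, Fano's inequality [10] shows that every test errs with probability at least $1/2$ under some hypothesis. An estimate with error below $a/162$ identifies the hypothesis, which proves (a).

(b) Fix a smooth, even, compactly supported $\psi$ with $\psi''(0)>0$ and with its first three derivatives bounded by 1. Put $a=n^{-1/4}/2$ and
$$\varphi_0(t)=\tfrac12\|t\|^2,\qquad\varphi_1(t)=\varphi_0(t)+a^3\psi(t^{(1)}/a),$$
where $t^{(1)}$ is the first coordinate. Both problems lie in $\mathcal P_r$. Their covariances differ in norm by $1-(1+a\psi''(0))^{-2}\ge ca$, while their gradients differ by at most $a^2$ everywhere.

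For any adaptive method, the divergence between the two transcripts is therefore at most $na^4/2=1/32$. By Pinsker's inequality their total variation distance is at most $1/8$. Every test thus errs with probability at least $7/16$ under one of the hypotheses, which proves (b).

(c) The constants in Section 5 are uniform over $\mathcal P_r$. On this class we may take $\gamma=1/2$, and we have $\|H\|\le3/2$, $S=\Pi$ and $V=H^\dagger/2$. Hence $\beta\ge1/3$ and $K$ is absolute. Choose $m$ so that the probability in (24) is at least $19/20$. Then apply Markov's inequality to (18) if $\alpha>1/2$, and to (19) if $\alpha=1/2$. ∎

At $\alpha=1/2$ the averaged iterate may have a bias of order $n^{-1/2}$. Corollary 1 therefore uses $\alpha>1/2$, where the covariance error can be made $n^{-1/4+\varepsilon}$ for any $\varepsilon>0$. Part (b) concerns Lipschitz Hessians and one gradient per sample. It does not exclude faster rates under additional smoothness or with repeated queries on the same sample.

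## 7 Conclusion

For $1/2<\alpha<1$, the limiting covariance of nonsmooth stochastic approximation can be learned from the iterates at the minimax rate $\sqrt r\,n^{-(1-\alpha)/2}$. This doubles the previously known exponent and replaces the ambient dimension in the leading term by that of the active manifold. Over all first-order methods, the optimal rate in fixed dimension is $n^{-1/4}$. It remains open to find the sharp dependence on dimension at $\alpha=1/2$ and to treat degenerate constraints, for which (A3) fails.
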